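# Weisfeiler and Leman Stop Gambling: A Short Proof That Expressive Lottery Tickets Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Expressive Lottery Ticket Hypothesis of Kummer et al. (2025) states that a sufficiently overparameterized graph neural network contains a sparse, trainable subnetwork that matches the Weisfeiler-Leman test on a given finite dataset. We give a short, self-contained proof that needs no random pruning, no backpropagation formulas and no earlier expressivity theorem. One alternating sum shows that a few neurons can give the node colors linearly independent embeddings. One minimization then sets every weight that receives no gradient to zero. We also show that the original statement, read literally, fails in some edge cases, such as linear activations. None of the conditions by which we exclude these cases can be dropped.

## 1 Introduction

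Graph neural networks (GNNs) compute a representation of a molecule, or of any other labeled graph, by passing messages along its edges. Their ability to tell graphs apart is bounded by the Weisfeiler-Leman test (1-WL), and suitable architectures attain this bound (Morris et al., 2019; Xu et al., 2019).

The Lottery Ticket Hypothesis (Frankle & Carbin, 2019) suggests that most weights of a large network can be removed before training. Kummer et al. (2025) ask whether a GNN can afford this without losing expressivity. Their main result, Theorem 3.2, says that it can, and that the remaining weights are trainable. They call it the Strong Expressive Lottery Ticket Hypothesis (SELTH).

Their proof has three components. A union bound shows that randomly pruned multi-layer perceptrons (MLPs) are likely to be injective. A quoted criterion turns injectivity into 1-WL expressivity. An induction over the entrywise backpropagation formulas then addresses trainability. We replace all three by one lemma of linear algebra, a brief induction and one minimization.

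### 1.1 Related Work

The closest follow-up is by Kummer et al. (2026), who extend the random pruning argument to relational and temporal GNNs with analytic activations and study the training of the surviving weights. They note that summation is injective on linearly independent messages and require the message maps to be chosen accordingly.

Simulating 1-WL by keeping the embeddings of different colors linearly independent is an idea of Morris et al. (2019), and our induction follows theirs. Amir et al. (2023) show that one-dimensional embeddings suffice for analytic non-polynomial activations. Bravo et al. (2024) prove this simply, using non-zero inputs with distinct absolute values, as we do. These results do not cover the activations of SELTH, which need only be continuously differentiable. Khalife & Basu (2023) show that GNNs of bounded size with piecewise polynomial activations fall short of 1-WL. Our polynomial counterexamples are in that spirit.

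Isolating one ridge function by finite differences is a classical device (see Pinkus, 2015). Carvalho et al. (2024) apply it to bias-free networks with pairwise non-proportional inputs. That weight decay suppresses irrelevant weights was observed by Krogh & Hertz (1992).

### 1.2 Contribution

We prove SELTH from first principles for every non-linear activation in the class of Kummer et al. (2025), with explicit bounds on width and depth. We add two steps to the ideas above. The first uses one MLP layer to separate proportional inputs, which arise whenever all nodes carry the same label. The second obtains the trainability of all surviving weights at once from a first-order optimality condition, so that no gradient is ever expanded.

## 2 Preliminaries

Let $D$ be a finite sequence of finite, non-empty, node-labeled graphs. We write $N(v)$ for the neighborhood of a node $v$ and $\{\!\{\dots\}\!\}$ for a multiset.

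**The Weisfeiler-Leman algorithm.** The color $c^{(0)}(v)$ is the label of $v$, and
$$c^{(j)}(v)=\Big(c^{(j-1)}(v),\ \{\!\{c^{(j-1)}(u)\mid u\in N(v)\}\!\}\Big).$$
We write $G\not\simeq_{\mathrm{WL}^{(k)}}H$ if the multisets of colors $c^{(k)}$ of $G$ and $H$ differ. Throughout, $n$ is the number of distinct colors $c^{(k)}$ in $D$. It is at most the total number of nodes, and no earlier iteration has more than $n$ colors.

**Moment-based GNNs.** We use the model of Kummer et al. (2025). The input feature $\mathbf h_v^{(0)}$ is the one-hot encoding of the label of $v$, and for $j=1,\dots,k$,
$$\mathbf s_v^{(j)}=\sum_{u\in N(v)}\mathbf h_u^{(j-1)},\qquad \mathbf a_v^{(j)}=\alpha^{(j)}\big(\mathbf h_v^{(j-1)},\mathbf s_v^{(j)}\big),\qquad \mathbf h_v^{(j)}=\mathrm{MLP}^{(j)}\big(\mathbf a_v^{(j)}\big).$$
We set $\Phi^{(k)}(G)=\sum_{v\in V(G)}\mathbf h_v^{(k)}$. This is the last block of their readout, which concatenates the sums of all layers. Any distinction or non-zero derivative in this block is also one of the full readout.

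An MLP of depth $L$ is a composition of $L$ bias-free layers $\mathbf x\mapsto\sigma(\mathbf x\mathbf W)$. The activation $\sigma$ acts entrywise and is *admissible*: it is injective and continuously differentiable, with $\sigma(0)=0$ and $\sigma'$ nowhere zero.

**Aggregation rules.** SELTH asks informally that the rule $\alpha$ distinguish a node's own features from those of its neighbors. We make this precise as follows. Let $B$ be any linearly independent set, and consider the pairs $(\mathbf h,\mathbf s)$ with $\mathbf h\in B$ and $\mathbf s$ the sum of a finite multiset over $B$. A continuously differentiable rule is *separating* if, for every such $B$, it is injective on these pairs and no two of its values on them, equal or not, sum to zero.

Concatenation is separating. So is the rule $(1+\epsilon)\mathbf h+\mathbf s$ of the Graph Isomorphism Network (GIN) whenever $2\epsilon\notin\mathbb Z$, in particular for the irrational $\epsilon$ of Xu et al. (2019). Indeed, $\mathbf h$ is the only element of $B$ with a non-integer coefficient, and the coefficients in a sum of two values add up to a number in $2\epsilon+\mathbb Z$.

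## 3 Independence and Winning Tickets

Pruning fixes some MLP weights at zero and yields a network $\widehat\Phi^{(k)}$. A *path* runs from an input neuron of an MLP to an output neuron, with one edge in each layer.

Kummer et al. (2025) call weights trainable if they can receive gradient updates. Accordingly, we call a surviving weight $w$ *trainable* if
$$\partial\widehat\Phi^{(k)}(G)/\partial w\neq\mathbf 0\quad\text{for some }G\in D.$$
The derivative of the loss on $G$ is the inner product of this vector with the signal sent back by the classifier. It is therefore non-zero for every signal outside one hyperplane. The original proof likewise assumes a non-zero signal from a generic classifier. The graph $G$ must be allowed to depend on $w$, since an input weight for a label absent from $G$ cannot affect $G$.

The proofs of Theorem 3.1 and Proposition 3.2 are in Appendix A.

### 3.1 Maximally Expressive Paths

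Let $L_0=2$ if $\sigma$ is not a polynomial, and $L_0=1+\lceil\log_2 n\rceil$ if it is. We call $\Phi^{(k)}$ *sufficiently overparameterized* if each MLP has at least $L_0$ layers, each with at least $n$ neurons. For non-polynomial activations, any MLP with a hidden layer is thus deep enough.

**Theorem 3.1 (SELTH).** *Let $\Phi^{(k)}$ be a sufficiently overparameterized moment-based GNN with separating aggregation rules and a non-linear admissible activation. Then $\Phi^{(k)}$ can be pruned to a set of paths, with weights on these paths, such that:*

1. *for all $G,H\in D$, if $G\not\simeq_{\mathrm{WL}^{(k)}}H$ then $\widehat\Phi^{(k)}(G)\ne\widehat\Phi^{(k)}(H)$;*
2. *every surviving weight is trainable;*
3. *in each layer, at most $n$ neurons keep an incoming weight.*

Items 1 and 2 are the conclusion of the original theorem. By item 3, every sparsity $\rho<1$ is reached once the width is at least $n/(1-\rho)$.

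### 3.2 Edge Cases and Boundaries of the Theorem

The original statement does not exclude linear activations, and it leaves the conditions on depth, features and aggregation implicit. Its proof relies on the criterion that injective MLPs suffice (Kummer et al., 2025, Lemma 2.1). This criterion is false in general, because distinct multisets of vectors can have the same sum. For example, take one GIN layer, constant features and $\sigma(t)=t$. The readout then depends only on the numbers of nodes and edges, so it confuses the path and the star on four nodes.

The next proposition shows that none of the conditions we have made explicit can be omitted.

**Proposition 3.2 (Boundaries of SELTH).** *Consider GIN with $k=1$. In each case below there are graphs $G\not\simeq_{\mathrm{WL}^{(1)}}H$, with edges and with non-zero node features, whose full readouts agree for all widths and all weights:*

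- *(a) $\sigma$ is linear, at any depth;*
- *(b) $\sigma$ is a polynomial, such as $t+t^3$, and the depth $L$ is fixed before the graphs;*
- *(c) $\sigma(t)=t+t|t|$, $L=1$ and $\epsilon>-1$;*
- *(d) the features may be positive scalars instead of one-hot vectors, for any $\sigma$ and depth;*
- *(e) $\sigma$ is odd and $\epsilon=-5/2$, at any depth. Here the rule is injective but takes opposite values.*

### 3.3 Generality and Limitations

**When injectivity suffices.** One may instead read the original hypotheses as granting the injectivity criterion, for example by assuming that aggregation and readout lose no information about multisets. Our proof then becomes shorter still, and covers all admissible activations, all depths and arbitrary features. For each MLP in turn, choose a linear functional that is injective on its finitely many inputs. Use it for a single first-layer neuron, and continue along a chain of edges of weight 1. This MLP is injective because $\sigma$ is, and the trainability step of Appendix A.1 applies unchanged. We thus recover the theorem in every case in which the original argument applies, with one neuron per layer.

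**Analytic activations.** If $\sigma$ is analytic and not a polynomial, depth 1 suffices, by the argument of Bravo et al. (2024). In the notation of Lemma A.1, a vector $\mathbf c$ orthogonal to $U_1$ satisfies $\sum_i c_i\sigma(tx_i)=0$ for all $t$. Hence $\sum_i c_ix_i^r=0$ for infinitely many $r$. The largest $|x_i|$ with $c_i\ne0$ would dominate this sum, so $\mathbf c=\mathbf 0$.

**Limitations.** Like SELTH, Theorem 3.1 is an existence statement in exact arithmetic, and it says nothing about the convergence of training. We choose the mask, and so obtain no success probability for random masks.

## 4 Conclusion

Expressive lottery tickets exist for two elementary reasons. A non-linear MLP can make $n$ colors linearly independent with $n$ neurons per layer, after which summation loses nothing. At a minimum of an objective with weight decay, every weight without a gradient is zero and can be pruned. The second argument uses only that the network is continuously differentiable in its weights, so it is available for other architectures too.

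## Impact Statement

This work is theoretical. It clarifies when a pruned GNN can be guaranteed to distinguish its inputs, and we foresee no direct societal consequences.

## References

Amir, T., Gortler, S. J., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Bravo, C., Kozachinskiy, A., and Rojas, C. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

Carvalho, L., Costa, J. L., Mourão, J., and Oliveira, G. The positivity of the neural tangent kernel. arXiv:2404.12928, 2024.

Frankle, J. and Carbin, M. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.

Khalife, S. and Basu, A. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.

Krogh, A. and Hertz, J. A. A simple weight decay can improve generalization. *Advances in Neural Information Processing Systems 4*, 1992.

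Kummer, L., Moustafa, S., Ehrlich, A., Bause, F., Suess, N., Gansterer, W. N., and Kriege, N. M. Weisfeiler and Leman go gambling: Why expressive lottery tickets win. *ICML*, PMLR 267:31991–32010, 2025. arXiv:2506.03919.

Kummer, L., Moustafa, S., Ehrlich, A., Bause, F., Nennstiel, M., Wałęga, P. A., and Kriege, N. M. A unifying relational perspective on expressive lottery tickets. *ICML*, 2026. arXiv:2608.18819.

Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

Pinkus, A. *Ridge Functions*. Cambridge University Press, 2015.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

## A Proofs

### A.1 Proof of Theorem 3.1

We first build a small expressive subnetwork and then make its weights trainable.

We use a classical fact that goes back to Fréchet: if $\tau\colon\mathbb R\to\mathbb R$ is continuous and
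$$\sum_{r=0}^{q}(-1)^r\binom qr\,\tau(b+r\delta)=0\quad\text{for all }b,\delta\in\mathbb R,\tag{1}$$
then $\tau$ is a polynomial of degree less than $q$. Indeed, on each lattice $2^{-m}\mathbb Z$, $m\geq 0$, the recurrence (1) forces $\tau$ to agree with such a polynomial. These polynomials agree on $\mathbb Z$, so they coincide, and continuity gives the claim.

**Lemma A.1 (Independent outputs).** *Let $\mathbf a_1,\dots,\mathbf a_p$, with $p\le n$, be distinct vectors such that $\mathbf a_i+\mathbf a_j\ne\mathbf 0$ for all $i,j$. For every $L\ge L_0$, some MLP of depth $L$ with at most $p$ neurons per layer maps them to $p$ linearly independent vectors.*

*Proof.* Identify a neuron with the vector in $\mathbb R^p$ of its values on the $p$ inputs. Let $U_0$ be the span of the input neurons, and let
$$U_{\ell+1}=\operatorname{span}\{\sigma(\mathbf u)\mid\mathbf u\in U_\ell\}.$$
As layer $\ell+1$, take a basis of $U_{\ell+1}$ consisting of vectors $\sigma(\mathbf u)$. Each such $\mathbf u$ is a linear combination of the neurons of layer $\ell$, and its coefficients are the weights. It suffices to show $U_L=\mathbb R^p$, because the outputs then form an invertible $p\times p$ matrix.

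We have $U_\ell\subseteq U_{\ell+1}$, since subspaces of $\mathbb R^p$ are closed and $\sigma(t\mathbf u)/t\to\sigma'(0)\mathbf u$ as $t\to0$. So we fix $i$ and show that $U_{L_0}$ contains the $i$th unit vector.

Choose a linear functional that vanishes on none of the finitely many non-zero vectors $\mathbf a_j\pm\mathbf a_{j'}$. Its values on the inputs form a vector $\mathbf x\in U_0$ whose entries are non-zero and have distinct absolute values.

For each $j\ne i$ there is a $t$ with $x_j\sigma(tx_i)\ne x_i\sigma(tx_j)$. Otherwise, let $\lambda$ be whichever of $x_i/x_j$ and $x_j/x_i$ has $|\lambda|<1$. Then $\sigma(t)=\sigma(\lambda t)/\lambda$ for all $t$, so $\sigma(t)=\sigma(\lambda^rt)/\lambda^r\to\sigma'(0)t$ and $\sigma$ is linear. Rescaling $x_j\sigma(t\mathbf x)-\sigma(tx_j)\mathbf x$ therefore gives a vector $\mathbf d_j\in U_1$ with entry $1$ at $i$ and entry $0$ at $j$.

Let $\tau$ be the $(L_0-1)$-fold composition of $\sigma$. It maps $U_1$ into $U_{L_0}$. By the choice of $L_0$, it is either not a polynomial or has degree at least $2^{L_0-1}\ge n$. For $b,\delta\in\mathbb R$, consider
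$$\sum_{J\subseteq\{1,\dots,p\}\setminus\{i\}}(-1)^{|J|}\ \tau\Big(\frac{b}{x_i}\,\mathbf x+\delta\sum_{j\in J}\mathbf d_j\Big)\ \in\ U_{L_0}.$$
In each entry $j\ne i$, the terms for $J$ and $J\cup\{j\}$ cancel for every $J\not\ni j$. Entry $i$ is the left side of (1) with $q=p-1$, which is non-zero for some $b$ and $\delta$. The sum is then a non-zero multiple of the $i$th unit vector. ∎

**Expressivity.** We choose the MLPs in order so that, over all nodes of $D$, the following holds for each $j$:

> The distinct embeddings $\mathbf h_v^{(j)}$ are linearly independent, and two nodes have the same embedding exactly when they have the same color $c^{(j)}$.

One-hot features give this for $j=0$. Suppose it holds for $j-1$. By independence, $\mathbf s_v^{(j)}$ encodes exactly the multiset of colors of the neighbors of $v$. Since the rule is separating, the distinct aggregates $\mathbf a_v^{(j)}$ correspond one-to-one to the at most $n$ colors $c^{(j)}(v)$, and no two of them sum to zero. Place the MLP of Lemma A.1 in the first neurons of each layer of $\mathrm{MLP}^{(j)}$ and prune all other weights. The unused neurons output $\sigma(0)=0$, so the claim holds for $j$.

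For $j=k$, independence shows that the readout of a graph determines its multiset of colors. This subnetwork thus satisfies items 1 and 3.

**Trainability.** Let $\theta_0$ be the weight vector of this subnetwork, and let $\Phi_\theta$ be the same subnetwork with weights $\theta$. Let $S$ be the set of pairs of graphs in $D$ with $G\not\simeq_{\mathrm{WL}^{(k)}}H$. To keep $S$ non-empty, we also pair each graph with the empty graph, whose readout is always $\mathbf 0$. Define
$$F(\theta)=\|\theta\|^2+\sum_{(G,H)\in S}\frac1{\|\Phi_\theta(G)-\Phi_\theta(H)\|^2}.$$
This is a continuous function into $[0,\infty]$. It is finite at $\theta_0$ and at least $\|\theta\|^2$, so it attains a finite minimum at some $\theta^*$. Finiteness means that $\Phi_{\theta^*}$ distinguishes all pairs in $S$, and that $F$ is differentiable at $\theta^*$.

Suppose a weight $w$ has $\partial\Phi_\theta(G)/\partial w=\mathbf 0$ at $\theta^*$ for all $G\in D$. Then
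$$0=\frac{\partial F}{\partial w}(\theta^*)=2w.$$
So every non-zero weight of $\theta^*$ is trainable. Pruning the zero weights leaves the outputs and the other partial derivatives unchanged, and gives items 1–3.

Finally, every surviving edge lies on a surviving path. Otherwise its source neuron would be constantly $0$, or its target neuron would not reach the output of its MLP, and its weight would not be trainable. ∎

### A.2 Proof of Proposition 3.2

In each case the input features of $G$ and $H$ will have the same sum, so we need only compare $\Phi^{(1)}(G)$ and $\Phi^{(1)}(H)$.

**Cases (a)–(c).** Give every node the feature $1$. Then $\mathbf h_v^{(1)}=P(\deg v)$ for a vector $P$ of polynomials of degree at most $r$, where $r=1$, $r=(\deg\sigma)^L$ and $r=2$, respectively. For $0\le i\le r+1$, let $R_i$ be an $(i+1)$-regular bipartite graph with $r+2$ nodes on each side. Let $G$ be the disjoint union of $\binom{r+1}{i}$ copies of $R_i$ over all even $i$, and define $H$ likewise over all odd $i$. The two graphs have equally many nodes but different degrees, and
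$$\Phi^{(1)}(G)-\Phi^{(1)}(H)=2(r+2)\sum_{i=0}^{r+1}(-1)^i\binom{r+1}{i}P(i+1)=\mathbf 0.$$

**Case (d).** Let $G$ consist of two 4-cycles with features $(1,1,3,3)$ and $(2,2,2,2)$, in cyclic order. Let $H$ consist of two 4-cycles, each with features $(1,2,3,2)$. The graphs have the same multiset of features, and every neighbor sum is $4$, so they have the same multiset of embeddings. Only $G$ has adjacent nodes with feature $1$, so one iteration of 1-WL distinguishes them.

**Case (e).** Give every node the feature $1$, so that its aggregate is $\deg v-3/2$. The MLP is an odd function, so degrees $1$ and $2$ receive opposite embeddings, as do degrees $0$ and $3$. Let $G$ consist of two paths on four nodes, and let $H$ consist of $K_4$ and four isolated nodes. Both graphs have eight nodes, their degrees differ, and $\Phi^{(1)}(G)=\Phi^{(1)}(H)=\mathbf 0$. ∎
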